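# Single Linkage under Continuous Contractions of $\ell_p^d$: Uniqueness with One Spare Dimension and the Sharp Exponent without It

Claude

*Autonomous unpublished manuscript*

## Abstract

Carlsson and Mémoli characterized single linkage hierarchical clustering through its values on two-point spaces and its behavior under all distance non-increasing maps. We keep the two-point condition, but impose the second condition only for maps that can be carried out inside a fixed space $\ell_p^d$ by a motion during which no distance increases. This still forces the method to be single linkage on every data set lying in a coordinate hyperplane, and the case $p=\infty$ implies the original theorem. For $d\ge2$ the spare dimension cannot be removed. For fixed $d$, the largest factor by which such a method can differ from single linkage on $n$ points has order exactly $n^{1/\lfloor d/2\rfloor}$. In Euclidean space this factor is $1$ for $n\le d+1$, and it tends to $1$ as $d\to\infty$ if and only if $\log n=o(d)$. In the Euclidean case we also prove that the extremal method is stable, and we characterize topologically the clusters that all of these methods detect from dense samples.

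**Keywords:** hierarchical clustering, single linkage, continuous contraction, linking number

## 1. Introduction

An axiomatic characterization of a clustering method tells its users which requirements commit them to that method. Kleinberg (2002) showed that three plausible requirements cannot be met together when the output is one partition. The situation changes when the output is a dendrogram or, equivalently, an ultrametric $u_X$ on the input space $(X,d_X)$.

**Theorem 1 (Carlsson and Mémoli, 2010, Theorem 18)** *Single linkage is the only hierarchical clustering method on finite metric spaces such that:*

*(I) $u_X=d_X$ when $X$ has two points;*

*(II) $u_X(x,x')\ge u_Y(\phi(x),\phi(x'))$ for every distance non-increasing map $\phi:X\to Y$;*

*(III) for $x\neq x'$, $u_X(x,x')$ is at least the smallest non-zero distance in $X$.*

Carlsson et al. (2018) proved that (III) is redundant and that the triangle inequality is not needed. Categorical versions appear in Carlsson and Mémoli (2013) and Culbertson et al. (2018). These uniqueness results all use arbitrary distance non-increasing maps. By contrast, Kuroda et al. (2026) found uncountably many methods satisfying analogues of Kleinberg's axioms for hierarchies without merge heights.

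The usual justification of (II) is that bringing points closer together should not delay their merging. When the data lie in a fixed feature space, (II) says much more than that. It applies, for instance, to the map that sends two interlocked rings in $\mathbb R^3$ to two distinct points, although no motion of the rings does this without passing one through the other.

We ask what follows from the justification alone. We fix $E=\ell_p^d$ and call a method on finite subsets of $E$ *admissible* if it satisfies (I), and satisfies (II) for the maps obtained by moving the points within $E$ so that no distance ever increases. Adding points is allowed. Our main result, Theorem 6, has two parts.

- Every admissible method equals single linkage on all data sets in a coordinate hyperplane. Every finite metric space is such a data set for $p=\infty$ and $d$ large, so this strengthens Theorem 1, also in its form without (III).
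- For $d\ge 2$, the worst ratio $\rho_E(n)$ between single linkage and an admissible method on at most $n$ points satisfies
$$\tfrac1{288}\,n^{1/\lfloor d/2\rfloor}\le\rho_E(n)\le48\,d^{1/p}\,n^{1/\lfloor d/2\rfloor}.$$

Theorem 8 refines this in Euclidean space. There, admissible methods are asymptotically equal to single linkage on all data sets of size subexponential in the dimension, and this range is optimal.

Several of the ideas have antecedents. Kłopotek and Kłopotek (2022) studied Kleinberg's consistency axiom for flat clustering under continuous motions. Continuous contractions, and their construction with extra dimensions, come from work on the Kneser–Poulsen conjecture (Alexander, 1985; Bezdek and Connelly, 2002). Nesting and linking are known to obstruct the separation of classes by flows and narrow neural networks, and adding dimensions is a known remedy (Dupont et al., 2019; Ren and Lim, 2026). Matoušek (1990) paired random projections with topological obstructions to bound the distortion of metric embeddings. In our problem, projection gives the exponent $2/(d-1)$, which is sharp only for odd $d$. To get the sharp exponent for all $d$ and $p$, we move two clusters onto skeleta of dual grids, in the spirit of the deformation theorem of Federer and Fleming (1960).

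### 1.1 Stability

Among the admissible methods there is a smallest one. In Euclidean space it is stable under Hausdorff perturbations, with the same constant as single linkage (Proposition 11). For continuous methods on Euclidean data, it is enough to assume (II) for certain diffeomorphisms (Proposition 12). This bears on the closing question of Carlsson and Mémoli (2010) about one-to-one maps.

### 1.2 Convergence

On dense samples of a compact set, single linkage keeps different connected components apart. Theorem 13 shows that, in Euclidean space, all admissible methods keep two points apart exactly when some diffeomorphism of $\mathbb R^d$ puts them on opposite sides of a hyperplane that misses the image of the set.

### 1.3 Organization of the Paper

§2 fixes terminology and §3 formulates the axioms. §4 contains the characterization results, §5 treats stability and convergence, and §6 lists what remains open. Appendix A collects the notation, and Appendix B contains the longer proofs.

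## 2. Background and Notation

Throughout, $E=\ell_p^d$ is $\mathbb R^d$ with the $p$-norm $|\cdot|$, where $1\le p\le\infty$, and
$$m:=\lfloor d/2\rfloor .$$
A *data set* is a non-empty finite set $X\subset E$. Its smallest non-zero distance is $\operatorname{sep}(X)$. It is *$s$-connected* if any two of its points are joined by a chain in $X$ with steps of length at most $s$. We write $d_H$ for the Hausdorff distance.

A *method on $E$* assigns an ultrametric $u_X$ to each data set $X$. The number $u_X(x,x')$ is the height at which $x$ and $x'$ merge. No invariance under isometries is assumed. *Single linkage* is
$$u^*_X(x,x')=\min_{x=x_0,\dots,x_k=x'}\ \max_i|x_i-x_{i+1}|,$$
where the chains lie in $X$. It is the largest ultrametric bounded above by the distance.

A *cut* is a partition $X=A\sqcup B$ into non-empty sets. For $x\ne x'$,
$$u_X^*(x,x')=\max\{\operatorname{dist}(A,B):\ X=A\sqcup B,\ x\in A,\ x'\in B\}.\tag{1}$$
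Indeed, every chain from $x$ to $x'$ crosses every such cut, and $A=\{y:u_X^*(x,y)<u_X^*(x,x')\}$ gives equality.

## 3. Hierarchical Clustering in a Fixed Space: Formulation

### 3.1 Deformations

**Definition 2** *A* motion *of $X$ is a family of maps $\phi_t:X\to E$, $t\in[0,1]$, such that $\phi_0$ is the inclusion, each path $t\mapsto\phi_t(x)$ is continuous and piecewise $C^1$, and each function $t\mapsto|\phi_t(x)-\phi_t(x')|$ is non-increasing. The final map $\phi=\phi_1$ is a* deformation *of $X$. It* collapses the cut $A\sqcup B$ with gap $\delta$ *if it sends $A$ and $B$ to two points at distance $\delta$.*

Points may collide during a motion, after which they stay together. Restrictions and compositions of deformations are deformations.

**Example 1 (coordinatewise maps)** Let $f_1,\dots,f_d:\mathbb R\to\mathbb R$ be non-decreasing and 1-Lipschitz. Then $x\mapsto(f_1(x_1),\dots,f_d(x_d))$ is a deformation of every data set. Indeed, linear interpolation from the identity multiplies each coordinate difference by $1-t+t\kappa$ for some $\kappa\in[0,1]$. Translations and coordinate projections are of this form.

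Suppose in particular that the slab $\{\alpha<x_1<\beta\}$ misses $X$ and has points of $X$ on both sides. Clamping $x_1$ to $[\alpha,\beta]$ and setting the other coordinates to zero collapses the resulting cut with gap $\beta-\alpha$. For $p=2$, all of this holds in any orthonormal coordinates.

**Definition 3** *A method on $E$ is* admissible *if:*

*(I) $u_{\{x,x'\}}(x,x')=|x-x'|$ for all $x,x'\in E$;*

*(II°) $u_X(x,x')\ge u_Y(\phi(x),\phi(x'))$ for all $x,x'\in X$, whenever $\phi$ is a deformation of $X$ and $\phi(X)\subset Y$.*

**Remark 4 (Interpretation of the conditions)** Condition (II°) says that merge heights do not go up when points are added or when the data undergo a motion. A motion can be cut into arbitrarily short pieces, so the second requirement only compares nearby data sets.

Even within a hyperplane, (II°) involves fewer maps than (II). For $k\ge2$, some distance non-increasing maps between finite subsets of Euclidean $\mathbb R^k$ cannot be realized by a motion in fewer than $2k$ dimensions (Belk and Connelly, 2007; Cheng et al., 2011).

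### 3.2 The Two Extreme Methods

Define
$$w_X(x,x'):=\sup\{|\phi(x)-\phi(x')|:\ \phi\text{ is a deformation of }X,\ \#\phi(X)\le2\}.\tag{2}$$

**Proposition 5** *Both $w$ and $u^*$ are admissible methods, and every admissible method satisfies $w_X\le u_X\le u_X^*$.*

**Proof** Single linkage is admissible because it satisfies (I) and (II).

Each term in (2) satisfies the strong triangle inequality and is at most $|x-x'|$, so the same holds for $w_X$. Positivity for $x\neq x'$ follows from Example 1 if $d=1$, and from estimate (4) in §B.1 if $d\ge2$. That estimate does not use the present proposition. The constant motion gives (I) for $w$, and composition of deformations gives (II°).

Let $u$ be admissible. Applying the axioms to the maps in (2) gives $u_X\ge w_X$. Applying them to the inclusion $\{x,x'\}\subset X$ gives $u_X(x,x')\le|x-x'|$, and hence $u_X\le u_X^*$. ∎

This comparison with two-point spaces follows Carlsson et al. (2018). Under (II), every cut can be collapsed with gap $\operatorname{dist}(A,B)$, and uniqueness follows from (1). Under (II°), we must find out how much of that gap a motion can preserve.

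## 4. A Characterization Theorem for Single Linkage

For $n\ge2$, let $\rho_E(n)$ be the supremum of $u_X^*(x,x')/u_X(x,x')$ over all admissible methods, all data sets with at most $n$ points, and all $x\ne x'$. By Proposition 5 it is enough to consider $u=w$. Also, $\rho_E(n)=1$ means that the axioms determine the method on all data sets of at most $n$ points.

**Theorem 6** *Let $E=\ell_p^d$ with $1\le p\le\infty$.*

1. *(Uniqueness) Every admissible method satisfies $u_X=u^*_X$ whenever $X$ lies in a hyperplane $\{x_i=c\}$. If $d=1$, this holds for every $X$.*
2. *(Sharp exponent) If $d\ge2$ and $m=\lfloor d/2\rfloor$, then for every $n\ge2$,*
$$\frac{n^{1/m}}{288}\le\rho_E(n)\le48\,d^{1/p}\,n^{1/m}.$$

**Corollary 7** *A method on finite metric spaces that is invariant under isometries, and whose restriction to each $\ell_\infty^d$ is admissible, is single linkage. In particular, (I) and (II) imply the conclusion of Theorem 1.*

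**Proof** A metric space $\{x_1,\dots,x_n\}$ embeds isometrically in a coordinate hyperplane of $\ell_\infty^{n+1}$ by $x\mapsto(d_X(x,x_1),\dots,d_X(x,x_n),0)$. Condition (II) implies both (II°) and invariance under isometries. ∎

**Theorem 8** *Let $E=\ell_2^d$ with $d\ge2$, and write $\rho_d=\rho_E$.*

1. *(Exact uniqueness) Every admissible method satisfies $u_X=u_X^*$ if $X$ lies in an affine hyperplane or has at most $d+1$ points. If $d\ge4$, then $\rho_d(d+2)>1$.*
2. *(Projection bound) $\rho_d(n)\le n^{2/(d-1)}$ for all $n\ge2$.*
3. *(Asymptotic uniqueness) For any integers $n_d\ge2$, we have $\rho_d(n_d)\to1$ as $d\to\infty$ if and only if $(\log n_d)/d\to0$.*

**Remark 9 (Condition (III) does not restore uniqueness)** For $x\ne x'$ put
$$w'_X(x,x'):=\sup\{\operatorname{sep}(\phi(X)):\ \phi\text{ is a deformation of }X,\ \phi(x)\ne\phi(x')\},$$
and let $w'_X(x,x)=0$. This is an admissible method, by the argument of Proposition 5 and the fact that passing to a subset cannot decrease $\operatorname{sep}$. The constant motion shows that it satisfies (III). We prove all our lower bounds on $\rho_E$ using $w'$, so Theorems 6 and 8 are unchanged if (III) is added to the axioms.

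The next lemma shows how the spare dimension is used. For $p=2$ it is a variant of the lifting construction of Alexander (1985) and Bezdek and Connelly (2002).

**Lemma 10** *If $X=A\sqcup B$ lies in a hyperplane $\{x_i=c\}$ and $0<\delta\le\operatorname{dist}(A,B)$, then the cut can be collapsed with gap $\delta$.*

**Proof** After a translation, $c=0$. Let $(s,r)$ run along the unit circle of $\ell_p^2$, in the positive quadrant, from $(1,0)$ to $(0,1)$. Move $x$ to
$$s\,x+r\,\delta\,\mathbf 1_B(x)\,e_i .$$
Distances within $A$ and within $B$ are multiplied by $s$. For $p<\infty$, the $p$-th power of the distance between the images of $a\in A$ and $b\in B$ is $\delta^p+s^p(|a-b|^p-\delta^p)$. For $p=\infty$, that distance is $\max(s|a-b|,\delta)$, because $s=1$ as long as $r<1$. None of these quantities increases, and the final positions are $0$ and $\delta e_i$. ∎

Together with (1) and Proposition 5, this proves the first assertion of Theorem 6(1). For $d=1$, $u_X^*(x,x')$ is the length of the longest empty interval between $x$ and $x'$, so the second assertion follows from Example 1. The remaining proofs are in §B.1–§B.3.

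## 5. Metric Stability and Convergence

In this section $E=\ell_2^d$ with $d\ge2$. The proofs are in §B.4.

### 5.1 Stability

**Proposition 11** *Let $X,Y$ be data sets with $d_H(X,Y)\le r$. If $x,x'\in X$ and $y,y'\in Y$ satisfy $|x-y|\le r$ and $|x'-y'|\le r$, then*
$$|w_X(x,x')-w_Y(y,y')|\le2r .$$

Thus adding this form of stability to the axioms would not change $\rho_d$.

Call a method *continuous* if $(x_1,\dots,x_n)\mapsto u_{\{x_1,\dots,x_n\}}(x_1,x_2)$ is continuous on $E^n$ for each $n\ge2$, repeated points included. A *contracting diffeomorphism* is the time-one map of a smooth time-dependent flow on $E$ along which no distance increases.

**Proposition 12** *A continuous method on $\ell_2^d$, $d\ge2$, satisfies $w\le u\le u^*$ in each of the following cases.*

1. *It satisfies (I), and it satisfies (II) for restrictions of contracting diffeomorphisms. In this case it is admissible.*
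2. *For every $X$, each value of $u_X$ is the distance between two points of $X$.*

*In both cases, the uniqueness statements and the upper bounds on $u^*/u$ in Theorems 6 and 8 apply to the method.*

The first case involves only one-to-one maps, and the second involves no maps at all. For order-invariant methods on abstract dissimilarities, the connection between continuity and monotonicity goes back to Janowitz (1981).

### 5.2 Convergence

**Theorem 13** *Let $Z\subset\ell_2^d$ be compact, $d\ge2$, and let $z\ne z'$ be points of $Z$. Let $X_n\subset Z$ be finite sets containing $z$ and $z'$, with $d_H(X_n,Z)\to0$. The following are equivalent.*

*(a) Every admissible method satisfies $\liminf_n u_{X_n}(z,z')>0$.*

*(b) There are a smooth diffeomorphism $\Psi$ of $\mathbb R^d$ and a hyperplane that misses $\Psi(Z)$ and separates $\Psi(z)$ from $\Psi(z')$.*

*Both hold if $z,z'$ lie in different components of $Z$ and the $m$-dimensional Hausdorff measure of $Z$ is zero.*

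**Remark 14 (Interpretation of the statement)** The axioms force a method to detect exactly those clusters that can be pulled apart in the ambient space. For example, on dense samples of the Whitehead link or the Borromean rings, $w$ merges all components at heights tending to zero, although their linking numbers vanish. The last assertion cannot be extended to sets of finite $m$-dimensional measure, as the set $S\cup S'$ in §B.2 shows.

## 6. Discussion

With one spare coordinate, the characterization of single linkage needs only inclusions and motions in a fixed space $\ell_p^d$. Without it, exact uniqueness fails for every $d\ge2$, and Theorem 6 gives the exponent of the failure.

The two bounds on $\rho_E$ agree up to an absolute constant when $p=\infty$, and, by Theorem 8(2), when $p=2$ and $d$ is odd. In the other cases we do not know whether the factor $d^{1/p}$ is needed. We have not determined the largest $n$ with $\rho_d(n)=1$ for $d=2,3$, and we know no efficient algorithm for computing $w$.

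## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $E$, $m$ | The space $\ell_p^d$ and the integer $\lfloor d/2\rfloor$ |
| $u^*$ | Single linkage, the largest admissible method |
| $w$ | The smallest admissible method, Equation (2) |
| $w'$ | An admissible method satisfying (III), Remark 9 |
| $\rho_E(n)$, $\rho_d(n)$ | Worst ratio $u^*/u$ on at most $n$ points of $E$, respectively of $\ell_2^d$ |

## Appendix B. Proofs

### B.1 The Upper Bound in Theorem 6

Let $d\ge2$ and $D=d^{1/p}$. Given $h>0$, $\theta\in(0,1)$ and $\omega\in\mathbb R^{d-1}$, call an index $i\le d-1$ *steep* for the point $x$ if
$$x_i-\omega_i\in h\mathbb Z+(0,\theta h).$$

**Lemma 15** *Let $X=A\sqcup B$ with $\operatorname{dist}(A,B)\ge\delta>0$, and let $h=\delta/(3D)$. Suppose that $\theta$ and $\omega$ are such that every point of $X$ has at most $m-1$ steep indices. Then the cut can be collapsed with gap $\theta\delta/(12D)$.*

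**Proof** After a translation we may assume that $\omega=0$.

*Step 1: move the points onto a grid.* For $j\in\mathbb Z$ and $t\in[jh,(j+1)h]$, put
$$g(t)=jh+\min\{(t-jh)/\theta,\ h\}.$$
The function $g$ is non-decreasing and $1/\theta$-Lipschitz, and $0\le g(t)-t\le h$. If $i\le d-1$ is not steep for $x$, then $g(x_i)\in h\mathbb Z$. Let
$$G(x)=(g(x_1),\dots,g(x_{d-1}),x_d),\qquad v=(h/2,\dots,h/2,0).$$
By Example 1, $\theta G$ is a deformation. Each coordinate of $(G(b)-G(a))-(b-a)$ lies in $[-h,h]$. Hence, for $a\in A$ and $b\in B$,
$$|G(b)-G(a)|\ge\delta-hD=2hD\ge4|v|.\tag{3}$$
In particular, $G(A)$ and $G(B)$ are disjoint.

*Step 2: move $B$ onto the dual grid.* For $0\le s\le\frac12$, move $\theta G(x)$ to
$$\theta\big((1-s)G(x)+s\,\mathbf 1_B(x)\,v\big).$$
Distances within each part do not increase. For $a\in A$ and $b\in B$, the difference vector is $\theta y_s$, where $y_s=(1-s)(G(b)-G(a))+sv$. By (3), $|y_s|\ge|v|$. If $s<s'\le\frac12$, then $y_{s'}$ is a convex combination of $y_s$ and $v$, so $|y_{s'}|\le|y_s|$. This is therefore a motion. It ends at $\frac\theta2(G(x)+\mathbf 1_B(x)v)$.

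*Step 3: free the last coordinate.* Project onto $\{x_d=0\}$, which is a deformation by Example 1. Given $a\in A$ and $b\in B$, at most $2(m-1)\le d-2$ indices are steep for one of them. So some $i\le d-1$ is steep for neither. The $i$-th coordinates of their images differ by $\frac\theta2$ times an odd multiple of $h/2$.

The images of $A$ and $B$ thus lie in a coordinate hyperplane, at distance at least $\theta h/4=\theta\delta/(12D)$. Lemma 10 finishes the proof. ∎

Now let $\#X\le n$ and $x\ne x'$. By (1), some cut separating $x$ from $x'$ has $\operatorname{dist}(A,B)=\delta:=u_X^*(x,x')$. Put $h=\delta/(3D)$ and $\theta=\frac14n^{-1/m}$, and choose $\omega$ uniformly in $[0,h)^{d-1}$.

For a fixed point, the $d-1$ indices are steep independently, each with probability $\theta$. Since $d-1\le2m$, the probability that some point of $X$ has $m$ or more steep indices is at most
$$n\binom{d-1}{m}\theta^m=\binom{d-1}{m}4^{-m}<1 .$$
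Lemma 15 therefore applies for some $\omega$, and
$$w_X(x,x')\ge\frac{u_X^*(x,x')}{48\,D\,n^{1/m}}.\tag{4}$$
With Proposition 5, this is the upper bound. ∎

### B.2 The Lower Bound in Theorem 6

Put $\sigma=24n^{-1/m}$. We must show that $\rho_E(n)\ge1/(12\sigma)$. Since $\rho_E(n)\ge1$, we may assume that $\sigma<1/12$.

*Two linked spheres.* Write $\mathbb R^d=\mathbb R^k\times\mathbb R\times\mathbb R^m$, where $k=d-1-m\le m$, and let $e$ be the unit vector of the middle factor. Let $S$ be the unit sphere, in the norm of $E$, of $\mathbb R^k\times\mathbb R\times\{0\}$. If $k=0$, take $S=\{e\}$ instead. Let $S'$ be the sphere of radius $1$ about $e$ in $\{0\}\times\mathbb R\times\mathbb R^m$. Both sets are connected.

We have $\operatorname{dist}(S,S')\ge1/3$. To see this, let $y=(y',s,0)\in S$, $z=(0,1+t,z')\in S'$ and $r=|y-z|$. Then $|y'|,|z'|\le r$, so $|s|,|t|\in[1-r,1]$. Hence $1+t-s$ is within $2r$ of an odd integer, which gives $r\ge|1+t-s|\ge1-2r$.

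The map
$$\Gamma:S\times S'\to E\setminus\{0\},\qquad\Gamma(y,z)=y-z,$$
is not null-homotopic. The radially parametrized spheres vary continuously with $p$ and stay disjoint, so it suffices to check this for $p=2$. There the degree of $\Gamma/|\Gamma|$ is, up to sign, the linking number of $S$ and $S'$ (the winding number, if $k=0$). It equals $\pm1$, because $S$ meets the flat ball bounded by $S'$ transversally in the single point $e$.

*The data set.* Let $A\subset S$ and $B\subset S'$ be maximal subsets with pairwise distances at least $\sigma$, and let $X=A\cup B$. For $j\ge1$, a volume comparison bounds the size of such a subset of the unit sphere of a $(j+1)$-dimensional normed space by
$$\frac{(1+\sigma/2)^{j+1}-(1-\sigma/2)^{j+1}}{(\sigma/2)^{j+1}}\le2(j+1)(1+2/\sigma)^j\le(12/\sigma)^j .$$
Thus $\#X\le2(12/\sigma)^m\le n$. The open $\sigma$-balls about the points of $A$ cover the connected set $S$, so $A$ is $2\sigma$-connected. The same holds for $B$.

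Fix $a_0\in A$ and $b_0\in B$. By (1), $u_X^*(a_0,b_0)\ge1/3$. It remains to show that $w'_X(a_0,b_0)\le4\sigma$.

*The obstruction.* Suppose that a motion $(\phi_t)$ has $\phi_1(a_0)\ne\phi_1(b_0)$ and $\delta:=\operatorname{sep}(\phi_1(X))>4\sigma$. Since $A$ and $B$ are $2\sigma$-connected, $\phi_1$ is constant on each of them. It follows that $|\phi_t(a)-\phi_t(b)|\ge\delta$ for all $a\in A$, $b\in B$ and $t\in[0,1]$.

Choose continuous partitions of unity $(\lambda_a)$ on $S$ and $(\mu_b)$ on $S'$, subordinate to the open $\sigma$-balls, and put
$$\Gamma_t(y,z)=\sum_{a\in A}\lambda_a(y)\phi_t(a)-\sum_{b\in B}\mu_b(z)\phi_t(b).$$
The points $a$ with $\lambda_a(y)>0$ start within $2\sigma$ of one another and remain so. The first sum is therefore within $2\sigma$ of $\phi_t(a)$ for any such $a$, and likewise for the second sum. Hence $|\Gamma_t|\ge\delta-4\sigma>0$.

Moreover $|\Gamma_0-\Gamma|\le2\sigma<1/3$, so $\Gamma_0$ is homotopic to $\Gamma$ in $E\setminus\{0\}$. But $\Gamma_1$ is constant, a contradiction. ∎

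### B.3 The Proof of Theorem 8

The negative assertions both come from the following lemma.

**Lemma 16** *Let $A$ be a finite $s$-connected subset of the Euclidean unit sphere, with $s<1$. Suppose that its convex hull contains the ball of radius $\alpha>0$ about $0$. Then $X=A\cup\{0\}$ satisfies, for every $a\in A$,*
$$u^*_X(0,a)=1,\qquad w'_X(0,a)\le\max\{s,\sqrt{1-\alpha^2}\}<1 .$$

**Proof** The first equality is clear. Suppose that a motion has $\phi_1(0)\neq\phi_1(a)$ and $\delta:=\operatorname{sep}(\phi_1(X))>\max\{s,\sqrt{1-\alpha^2}\}$. Then $\phi_1$ is constant on $A$, and $|\phi_t(b)-\phi_t(0)|\ge\delta$ for all $b\in A$ and all $t$.

Triangulate the boundary $P$ of the convex hull of $A$ using only vertices from $A$. For $y\in P$ with barycentric coordinates $\lambda_b$, put $f_t(y)=\sum_b\lambda_b(\phi_t(b)-\phi_t(0))$. Then
$$\begin{aligned}|f_t(y)|^2&=\sum_b\lambda_b|\phi_t(b)-\phi_t(0)|^2-\tfrac12\sum_{b,c}\lambda_b\lambda_c|\phi_t(b)-\phi_t(c)|^2\\&\ge\delta^2-\tfrac12\sum_{b,c}\lambda_b\lambda_c|b-c|^2=\delta^2-(1-|y|^2)\ge\delta^2-1+\alpha^2>0 .\end{aligned}$$
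So $f_t$ is a homotopy in $E\setminus\{0\}$ from the inclusion of $P$ to a constant map. This is impossible, since $0$ is an interior point of the convex hull. ∎

**Proof of part 1.** An affine hyperplane is a coordinate hyperplane in suitable orthonormal coordinates, so Lemma 10 applies to it. If $X$ has at most $d+1$ points and lies in no hyperplane, it is affinely independent.

In that case, given a cut with $\delta=\operatorname{dist}(A,B)$, choose an affine function equal to $0$ on $A$ and to $\delta$ on $B$. Let $\xi\ne0$ be its gradient. Let $L_s$ be the linear map that multiplies $\xi^\perp$ by $s$ and multiplies $\xi$ by $(s^2+(1-s^2)|\xi|^2)^{1/2}$. It is smooth in $s\in[0,1]$, $L_1$ is the identity, and
$$|L_sy|^2=s^2|y|^2+(1-s^2)\langle\xi,y\rangle^2 .$$
For a difference $y$ within one part, $\langle\xi,y\rangle=0$. For a difference across the cut, $|\langle\xi,y\rangle|=\delta\le|y|$. As $s$ decreases from $1$ to $0$, the maps $L_s$ therefore collapse the cut with gap $\delta$. By (1), $w_X=u_X^*$.

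Now let $d\ge4$. In a plane through the origin, take unit vectors $c_0,\dots,c_4$ at angles $0,\frac\pi4,\frac\pi2,\frac{3\pi}4,\pi$. Consecutive ones are at distance $2\sin\frac\pi8<0.8$. Choose linearly independent unit vectors $a_1,\dots,a_d$ with $a_i$ close to $c_{\min(i,4)}$. For small $\varepsilon>0$, let $a_0$ be the unit vector in the direction of
$$-\Big(a_4+\varepsilon\sum_{1\le i\le d,\ i\ne4}a_i\Big).$$
It is close to $c_0$, so $A=\{a_0,\dots,a_d\}$ is $0.8$-connected. These vectors span $\mathbb R^d$ and have a vanishing linear combination with strictly positive coefficients. Hence $0$ is interior to their convex hull, and Lemma 16 gives $\rho_d(d+2)>1$. ∎

**Proof of part 2.** Let $\Pi$ be the orthogonal projection onto a uniformly random linear hyperplane. For fixed $y\ne0$, the variable $|\Pi y|^2/|y|^2$ has density proportional to $t^{(d-3)/2}(1-t)^{-1/2}$ on $(0,1)$. For $0<\sigma\le1$, the substitution $t=\sigma^2s$ and the bound $(1-\sigma^2s)^{-1/2}\le(1-s)^{-1/2}$ give
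$$\mathbb P\big(|\Pi y|<\sigma|y|\big)\le\sigma^{d-1}.$$
Take $\sigma=n^{-2/(d-1)}$. A cut of a set of at most $n$ points has at most $n^2/4$ crossing pairs, so some $\Pi$ satisfies $\operatorname{dist}(\Pi A,\Pi B)\ge\sigma\operatorname{dist}(A,B)$. Example 1, Lemma 10 and (1) now give $w_X\ge\sigma u_X^*$. ∎

**Proof of part 3.** If $(\log n_d)/d\to0$, apply part 2. Otherwise there is $\lambda>0$ with $n_d\ge e^{\lambda d}$ for infinitely many $d$. Fix an integer $q>(\log5)/\lambda$.

For large $d$, split the coordinates into $q$ non-empty blocks of size at most $\lceil d/q\rceil$. In the unit sphere of each block, choose a $\frac12$-net with at most $5^{\lceil d/q\rceil}$ points. Every unit vector has norm at least $q^{-1/2}$ on some block, so its inner product with some net point is at least $\alpha:=\frac12q^{-1/2}$. The convex hull of the nets therefore contains the ball of radius $\alpha$ about $0$.

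Join each net point to a fixed one along a great circle, adding at most six points each time. This gives a $\frac12$-connected subset $A$ of the unit sphere with $\#A\le7q\,5^{\lceil d/q\rceil}$. For infinitely many $d$ we have $\#A+1\le n_d$. For these $d$, Lemma 16 bounds $\rho_d(n_d)$ below by a constant greater than $1$ that depends only on $q$. ∎

### B.4 The Proofs for §5

The next lemma uses the correspondence between monotone and non-expansive maps due to Minty (1962). It also uses the theorem of Kirszbraun (1934): a 1-Lipschitz map from a subset of $\ell_2^d$ to $\ell_2^d$ has a 1-Lipschitz extension to the whole space.

**Lemma 17** *For every deformation $\phi$ of $X\subset\ell_2^d$ and every $\eta>0$, there is a contracting diffeomorphism $\Phi$ with $|\Phi(x)-\phi(x)|\le\eta$ for all $x\in X$.*

**Proof** Call a vector field $V$ *dissipative* if $\langle V(y)-V(z),y-z\rangle\le0$ for all $y,z$ in its domain. Reparametrize the motion so that it is $C^1$, with zero velocity at $t=0$ and $t=1$.

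Fix $\tau\in[0,1]$. Points that coincide at time $\tau$ coincide afterwards, so they have the same velocity at $\tau$. The velocities thus define a field $v$ on the finite set $\phi_\tau(X)$. It is dissipative because no distance increases.

Given $\varepsilon>0$, put $N(y)=y+\lambda(v(y)-\varepsilon y)$. On this finite set,
$$|N(y)-N(z)|^2\le(1-2\lambda\varepsilon+O(\lambda^2))|y-z|^2,$$
so $N$ is 1-Lipschitz for small $\lambda>0$. Extend $N$ to $E$ by Kirszbraun's theorem. Then $(N-\mathrm{id})/\lambda$ is Lipschitz and dissipative on $E$, and it equals $v(y)-\varepsilon y$ on $\phi_\tau(X)$. Taking $\varepsilon$ small and mollifying, we obtain a smooth, Lipschitz, dissipative field $V_\tau$ such that
$$|V_\tau(\phi_t(x))-\dot\phi_t(x)|<\eta\qquad\text{for all }x\in X$$
at $t=\tau$. By continuity, this also holds for $t$ near $\tau$.

A finite smooth partition of unity in $t$ combines these fields into a smooth field $V(t,\cdot)$ that is dissipative, uniformly Lipschitz, and satisfies the displayed estimate for all $t\in[0,1]$. Its flow $\Phi_t$ consists of diffeomorphisms, and no distance increases along it.

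Finally, $\Delta(t)=\Phi_t(x)-\phi_t(x)$ satisfies $\frac12\frac{d}{dt}|\Delta|^2\le\eta|\Delta|$ by dissipativity. Since $\Delta(0)=0$, we get $|\Delta(1)|\le\eta$. ∎

The restriction of a contracting diffeomorphism to any data set is a deformation.

**Proof of Proposition 11.** Let $\phi$ collapse a cut of $X$ that separates $x$ from $x'$, with gap $\delta>2r$. Take $\eta>0$ with $\delta>2r+2\eta$, and take $\Phi$ from Lemma 17.

Every point of $\Phi(Y)$ is within $r+\eta$ of $\phi(x)$ or of $\phi(x')$. The point $\Phi(y)$ is near the former and $\Phi(y')$ is near the latter. So an open slab of width $\delta-2r-2\eta$ misses $\Phi(Y)$ and separates $\Phi(y)$ from $\Phi(y')$. By Example 1, $w_Y(y,y')\ge\delta-2r-2\eta$.

Letting $\eta\to0$ and taking the supremum over $\phi$ gives $w_Y(y,y')\ge w_X(x,x')-2r$. This is trivially true if no such $\phi$ exists. Now exchange the roles of $X$ and $Y$. ∎

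**Proof of Proposition 12.** In case 1, the identity is a contracting diffeomorphism, so (II) holds for inclusions. Let $\phi$ be a deformation with $\phi(X)\subset Y$, and let $\Phi$ be as in Lemma 17. Then $u_X(x,x')\ge u_{\Phi(X)}(\Phi(x),\Phi(x'))$. As $\eta\to0$, the right side tends to $u_{\phi(X)}(\phi(x),\phi(x'))$, which is at least $u_Y(\phi(x),\phi(x'))$. The method is therefore admissible.

In case 2, condition (I) is immediate. Along a motion, the function $F(t)=u_{\phi_t(X)}(\phi_t(x),\phi_t(x'))$ is continuous. At each time it equals one of the finitely many pairwise distances, which are continuous and non-increasing. A distance that agrees with $F$ at a time $t'$ sufficiently close to $t$ also agrees with $F$ at $t$. Hence $F(t')\le F(t)$ for $t'$ slightly larger than $t$. Since $F$ is continuous, it is non-increasing. This gives $u_X\ge w_X$.

It remains to prove that $u_X(x,x')\le\gamma:=|x-x'|$ for $x\ne x'$. By continuity, we may assume that no other pair of distinct points of $X$ has a difference parallel to $x-x'$. Fix the line through $x$ and $x'$, and stretch the orthogonal directions until all other distances exceed $3\gamma$. Call the resulting set $X'$. Undoing the stretch is a deformation, so $u_X(x,x')\le u_{X'}(x,x')$.

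Now slide $x'$ straight to $x$, keeping the rest of $X'$ fixed. The other distances stay above $2\gamma$, so the merge height of the two points never lies in $(\gamma,2\gamma]$. This height varies continuously and ends at $0$, so it starts at a value of at most $\gamma$. ∎

**Proof of Theorem 13.** Assume (a) and apply it to $w$. There are $n$ and $r>0$ with $d_H(X_n,Z)\le r$ and $w_{X_n}(z,z')>4r$. Let $\phi$ collapse a cut of $X_n$ that separates $z$ from $z'$, with gap $\delta>4r$. Take $\Phi$ from Lemma 17 with $\eta=r$. Then $\Phi(Z)$ lies within $2r<\delta/2$ of $\{\phi(z),\phi(z')\}$, with $\Phi(z)$ near the first point and $\Phi(z')$ near the second. The bisecting hyperplane gives (b).

Assume (b). Composing with a reflection if necessary, we may suppose that $\Psi$ preserves orientation. Every such diffeomorphism of $\mathbb R^d$ is the end of a smooth isotopy $\Psi_t$ starting at the identity (Milnor, 1965, §6, Lemma 2). The smooth field $(\partial_t\Psi_t)\circ\Psi_t^{-1}$ is $L$-Lipschitz, for some $L$ independent of $t$, on a ball containing all the sets $\Psi_t(Z)$. So $e^{-Lt}\Psi_t$ restricts to a motion of every $X_n$.

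The compact set $e^{-L}\Psi(Z)$ misses a slab of some width $\gamma>0$ that separates the images of $z$ and $z'$. By Example 1 and Proposition 5, $u_{X_n}(z,z')\ge\gamma$ for all $n$ and all admissible methods. This is (a).

For the last assertion, components and quasi-components of a compact metric space coincide. So $Z=A\sqcup B$ for compact sets $A\ni z$ and $B\ni z'$ at some distance $\delta>0$. Put $h=\delta/(3\sqrt d)$.

The projection of $Z$ onto any $m$ coordinates has Lebesgue measure zero. Hence, for almost every $\omega\in\mathbb R^{d-1}$, no point of $Z$ has $m$ indices $i\le d-1$ with $x_i-\omega_i\in h\mathbb Z$. Fix such an $\omega$. By compactness, there is $\theta\in(0,1)$ for which no point of $Z$ has $m$ steep indices. Lemma 15 gives $w_{X_n}(z,z')\ge\theta\delta/(12\sqrt d)$ for every $n$, so (a) holds. ∎
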